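# The Cesàro Value Iteration beyond Periodic Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cesàro value iteration for deterministic discrete-time systems with continuous dynamics and stage cost on compact, control invariant constraint sets. Its convergence is known for systems that are strictly dissipative with respect to a minimal periodic orbit, locally controllable at this orbit, and able to reach it in bounded time. We show that a local controllability condition on the cost, imposed only at the states used in optimal long-run operation, suffices by itself. No dissipativity, periodicity, uniqueness or reachability has to be assumed. The limit is then the optimal infinite-horizon Cesàro cost, it is finite exactly where the best average performance is achievable, and it is approached uniformly on its sublevel sets. Without controllability, we prove pointwise convergence to a possibly infinite limit if a continuous storage function has the same mean in all optimal regimes. We also give a necessary and sufficient condition for uniform convergence. For linear systems with convex constraints whose states can all be steered into the interior in one step, the iteration converges uniformly for every Hölder continuous stage cost.

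## I. Introduction

The undiscounted value iteration (VI) can oscillate forever, and when it converges, its limit can differ from the optimal infinite-horizon cost. The Cesàro value iteration (CVI) addresses this by using the discount factor $\frac{N-1}{N}$ in the $N$-th step. For finite Markov decision processes, such schemes go back to Bather [2] and to Hordijk and Tijms [3]. For deterministic systems with uncountably many states, Mair, Schwenkel, Müller and Allgöwer [1] proved convergence under three hypotheses: strict dissipativity with respect to a minimal periodic orbit, local controllability at that orbit, and finite-time reachability. They asked whether non-minimal or quasi-periodic orbits, and more general factors, can be allowed. The question also matters for economic model predictive control, since the CVI iterates are the value functions of the linearly discounted scheme in [4]. The later work [5] treats stability for non-minimal orbits, but retains minimality in its performance bounds and relies on [1] for convergence of the CVI.

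We show that, for continuous problems with compact constraints, two conditions are each sufficient for convergence, with the value $+\infty$ allowed as a limit. The first is a local cost controllability condition, under which the optimal operating behavior may be non-unique, quasi-periodic or chaotic. The second is dissipativity with a continuous storage function whose mean is the same in all optimal regimes. The hypotheses of [1] imply both. In either case the limit is the optimal infinite-horizon Cesàro cost, and the factors $\frac{N-1}{N}$ may be replaced by factors of the Hordijk–Tijms type. We also characterize uniform convergence, assuming only continuity, compactness and feasibility.

Two other lines of work are close to ours. Davini, Fathi, Iturriaga and Zavidovique [6] proved that exponentially discounted values converge when every state can be reached from every other in one step at a continuous cost (see [7] for nonlinear discounts). We adapt their description of the limit by subsolutions and minimizing measures, and their use of occupation measures. Their proof relies on equicontinuous and bounded value functions, whereas ours may be discontinuous and may tend to infinity. Renault [8] showed that *average* values converge uniformly, along weights of vanishing total variation, if and only if they form a totally bounded set (see also [9]). We take the condition on the weights from [8]. Our criterion is a counterpart of his for *total* costs, and it requires compactness only near the optimal set.

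*Outline:* Section II introduces the CVI and the optimal set, and Section III states the main results. They are proven in Section IV for a general class of discounts. Section V gives sufficient conditions for our assumptions, Section VI contains examples, and Section VII concludes.

*Notation:* We write $\|g\|_\infty$ for the supremum norm and $\operatorname{osc}_O g:=\sup_{x,y\in O}|g(x)-g(y)|$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. Neighborhoods of states are open relative to the state set. Convergence of measures is weak convergence. We use Birkhoff's ergodic theorem, compactness of the set of probability measures on a compact metric space, and the portmanteau inequality: if $\nu_N\to\nu$ and $g$ is bounded and upper semicontinuous, then $\limsup_N\int g\,d\nu_N\le\int g\,d\nu$.

## II. Cesàro Value Iteration

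We consider the system $x_{k+1}=f(x_k,u_k)$ with constraints $x_k\in\mathbb X\subset\mathbb R^{n_x}$ and $u_k\in\mathbb U\subset\mathbb R^{n_u}$, and a stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$. A pair $(x,u)$ is feasible if $u\in\mathbb U^1(x):=\{u\in\mathbb U: f(x,u)\in\mathbb X\}$. The following assumption is in force throughout the paper.

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are nonempty and compact, $f$ and $\ell$ are continuous, and $\mathbb U^1(x)\neq\emptyset$ for all $x\in\mathbb X$.

Let $\Omega$ be the set of feasible infinite trajectories $\omega=(x_k,u_k)_{k\ge0}$, and let $\Omega(x)$ consist of those with $x_0=x$. These sets are nonempty, compact and metrizable in the product topology. The shift $\sigma:\Omega\to\Omega$ deletes the first pair. Functions of $x$ or $(x,u)$ are regarded as functions on $\Omega$ by evaluating them at time $0$. Accordingly, $\mu(O)$ means $\mu(\{\omega:x_0\in O\})$ for $O\subseteq\mathbb X$.

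To cover non-periodic operation, we replace orbits by *stationary measures*, i.e., $\sigma$-invariant Borel probability measures on $\Omega$. They form a nonempty compact set.

**Definition 2 (Optimal measures and optimal set).** Let $\ell^\star$ be the minimum of $\int\ell\,d\mu$ over all stationary measures, and let $\mathcal P^\star$ be the set of minimizers. The *optimal set* $\mathcal M$ consists of all $z\in\mathbb X$ such that every neighborhood of $z$ has positive measure under some $\mu\in\mathcal P^\star$.

This is the Mather set of weak KAM theory. It is compact, and $\mu(\mathcal M)=1$ for all $\mu\in\mathcal P^\star$. The optimal asymptotic average performance from $x$ is

$$\ell^\star(x):=\inf_{\omega\in\Omega(x)}\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\ell(x_k,u_k).$$

Limit points of empirical measures are stationary, so $\ell^\star(x)\ge\ell^\star$. By Birkhoff's theorem, equality holds for some $x$. Thus $\ell^\star$ is the constant used in [1].

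Set $\bar\ell:=\ell-\ell^\star$, $\bar\ell_k:=\bar\ell(x_k,u_k)$ and $S_n(\omega):=\sum_{k=0}^{n-1}\bar\ell_k$. The Cesàro cost and value function are

$$J_N^{\rm ces}(\omega):=\frac1N\sum_{n=1}^NS_n(\omega),\qquad V_N^{\rm ces}(x):=\min_{\omega\in\Omega(x)}J_N^{\rm ces}(\omega).$$

By [1, Thm. 8], they are computed from $V_0^{\rm ces}=0$ by the CVI

$$V_N^{\rm ces}(x)=\min_{u\in\mathbb U^1(x)}\Big\{\bar\ell(x,u)+\tfrac{N-1}{N}V^{\rm ces}_{N-1}(f(x,u))\Big\}.$$

The upper and lower undiscounted infinite-horizon costs are

$$\overline V_\infty(x):=\inf_{\omega\in\Omega(x)}\limsup_{N\to\infty}S_N(\omega),\qquad \underline V_\infty(x):=\inf_{\omega\in\Omega(x)}\liminf_{N\to\infty}S_N(\omega).$$

**Example 3.** Let $\mathbb X=\mathbb U$ be the closed unit disc in $\mathbb C$, and let $\zeta$ be a number of modulus one that is not a root of unity. Take $f(x,u)=u$ and

$$\ell(x,u)=|u-\zeta x|+1-|x|+\operatorname{Re}(u-x).$$

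The last term telescopes, and the rest vanishes exactly along the rotation of the unit circle by $\zeta$. Hence $\ell^\star=0$, and no periodic orbit attains $\ell^\star$, so [1] does not apply. For $|x_0|=1$,

$$S_N\ge|x_N-\zeta^Nx_0|+\operatorname{Re}(x_N-x_0)\ge\operatorname{Re}(\zeta^Nx_0-x_0),$$

with equality along the rotation. The classic VI therefore diverges. We compute the limit of the CVI in Section VI.

## III. Convergence of the Cesàro Value Iteration

In this section, we state the main results. The first sufficient condition says that, near the optimal set, one state can reproduce the costs incurred from another, up to a small error and a bounded delay.

**Assumption 4 (Local cost controllability at $\mathcal M$).** For every $z\in\mathcal M$ and $\varepsilon>0$ there are a neighborhood $O$ of $z$ and an integer $M\ge0$ with the following property. For all $x,y\in O$ and $\omega\in\Omega(y)$, there are $\omega'\in\Omega(x)$ and $m\in\{0,\dots,M\}$ such that

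$$S_{n+m}(\omega')\le S_n(\omega)+\varepsilon\quad\text{for all }n\ge0.$$

This holds if $x$ can be steered to $y$ in $m\le M$ steps at a cost $S_m\le\varepsilon$, since one can then follow $\omega$. Sufficiently accurate tracking of $\omega$ is also enough. Section V covers both cases. The second condition involves no controllability.

**Assumption 5 (Dissipativity with a unique storage mean).** There are a continuous $\lambda:\mathbb X\to\mathbb R$ and $\lambda^\star\in\mathbb R$ such that

$$\tilde\ell(x,u):=\bar\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge0$$

for all feasible pairs, and $\int\lambda\,d\mu=\lambda^\star$ for all $\mu\in\mathcal P^\star$.

The second requirement is automatic if the optimal measure is unique.

To describe the limit, call $w:\mathbb X\to(-\infty,\infty]$ a *subsolution* if $w(x)\le\bar\ell(x,u)+w(f(x,u))$ for all feasible pairs. The minimum of two subsolutions is a subsolution. Dissipativity with a bounded storage function $\lambda$ means that $-\lambda$ is a bounded subsolution.

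**Definition 6 (Limit function).** For bounded $w$, let $w^\sharp$ be the smallest upper semicontinuous function on $\Omega$ with $w^\sharp(\omega)\ge w(x_0)$. Let $\mathcal W$ be the set of bounded subsolutions with $\int w^\sharp d\mu\le0$ for all $\mu\in\mathcal P^\star$, and set

$$V^\star(x):=\sup_{w\in\mathcal W}w(x).$$

This follows the formula in [6, Prop. 1.2]. The envelope is taken on $\Omega$ to accommodate discontinuous value functions.

**Theorem 7 (Convergence of CVI).** *Let Assumption 1 and at least one of Assumptions 4 and 5 hold. Then, for all $x\in\mathbb X$,*

$$\lim_{N\to\infty}V_N^{\rm ces}(x)=V^\star(x)=\inf_{\omega\in\Omega(x)}\liminf_{N\to\infty}J_N^{\rm ces}(\omega)=\inf_{\omega\in\Omega(x)}\limsup_{N\to\infty}J_N^{\rm ces}(\omega),\tag{1}$$

*where the common value lies in $(-\infty,\infty]$. Moreover:*

*(i) $\underline V_\infty(x)\le V^\star(x)\le\overline V_\infty(x)$. In particular, the CVI recovers the undiscounted cost at every state where the two bounds agree.*

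*(ii) Under Assumption 4, the system is dissipative with a bounded storage function. The function $V^\star$ is lower semicontinuous, is finite and continuous at every point of $\mathcal M$, and satisfies*

$$V^\star(x)=\min_{u\in\mathbb U^1(x)}\{\bar\ell(x,u)+V^\star(f(x,u))\}.\tag{2}$$

*We have $V^\star(x)<\infty$ if and only if $\ell^\star(x)=\ell^\star$. The convergence is uniform on every sublevel set $\{V^\star\le R\}$, $R\in\mathbb R$. It is uniform on $\mathbb X$ if each neighborhood of $\mathcal M$ can be reached from all states within a common number of steps.*

*(iii) Under Assumption 5, $V^\star=\tilde V_\infty-\lambda+\lambda^\star$, where $\tilde V_\infty(x):=\min_{\omega\in\Omega(x)}\sum_{k\ge0}\tilde\ell(x_k,u_k)$.*

Uniform convergence can be characterized without either assumption.

**Definition 8.** A sequence of functions $V_N:\mathbb X\to\mathbb R$ is *tame near $\mathcal M$* if for every $\varepsilon>0$ there are finitely many sets $O_1,\dots,O_s\subseteq\mathbb X$ whose union is a neighborhood of $\mathcal M$ and which satisfy $\limsup_{N\to\infty}\operatorname{osc}_{O_i}V_N\le\varepsilon$ for all $i$. The individual sets need not be open.

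**Theorem 9 (Uniform convergence of CVI).** *Let Assumption 1 hold. The CVI converges uniformly on $\mathbb X$ if and only if its iterates are uniformly bounded above and tame near $\mathcal M$. The limit is then $V^\star$.*

Theorems 7 and 9 are contained in Theorems 16 and 15 below, respectively.

**Remark 10.** By Proposition 17, the hypotheses of [1, Thms. 16, 22, 23] imply Assumptions 4 and 5. They also let every state reach $\mathcal M$ in bounded time. Hence those theorems follow from ours, with uniform instead of pointwise convergence. The same proposition shows that minimality of the orbit can be dropped from them. If instead both controllability hypotheses are dropped, pointwise convergence in $(-\infty,\infty]$ remains.

## IV. Discounted Cost Functionals

In this section, we prove the results for a class of costs that includes the Cesàro cost.

**Definition 11 (Patient discounts).** Let $\theta=(\theta_n)_{n\ge1}$ be a probability distribution with finite mean. Set $\theta_0:=0$, $b_k:=\sum_{n>k}\theta_n$ and

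$$J_\theta(\omega):=\sum_{n\ge1}\theta_nS_n(\omega)=\sum_{k\ge0}b_k\bar\ell_k,\qquad V_\theta(x):=\min_{\omega\in\Omega(x)}J_\theta(\omega).$$

Let $\tau(\theta):=\sum_{n\ge0}|\theta_{n+1}-\theta_n|$. A sequence $(\theta^N)$ is *patient* if $\tau(\theta^N)\to0$.

Every non-increasing summable discount sequence $(b_k)$ with $b_0=1$ arises in this way. The function $J_\theta$ is continuous on $\Omega$, so $V_\theta$ is bounded and lower semicontinuous. Furthermore, $\int J_\theta\,d\mu=0$ for all $\mu\in\mathcal P^\star$.

**Lemma 12.** *The following discounts define patient sequences.*

*(a) $b_k=\gamma_N^k$ with $\gamma_N\in(0,1)$ and $\gamma_N\to1$.*

*(b) $b_k=\beta(\min\{k/N,1\})$, where $\beta$ is absolutely continuous and non-increasing, $\beta(0)=1$ and $\beta(1)=0$. The choice $\beta(\xi)=1-\xi$ gives $J_N^{\rm ces}$.*

*(c) The discounts generated by the CVI with $\frac{N-1}N$ replaced by $\alpha_N\in[0,1]$, provided that, with $P_{j,N}:=\prod_{i=j+1}^N\alpha_i$,*

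$$\alpha_N\to1,\qquad\sum_N(1-\alpha_N)=\infty,\qquad\sum_{j=2}^NP_{j,N}|\alpha_j-\alpha_{j-1}|\to0.$$

*Proof.* In (a), $\tau=2(1-\gamma_N)$. In (b), extend $\beta'$ by zero. Then $\tau\le\int_{\mathbb R}|\beta'(\xi+\frac1N)-\beta'(\xi)|\,d\xi$, which tends to zero because translation is continuous in $L^1$.

In (c), we may set $\alpha_1=0$, since the iteration starts at zero. By induction, the $N$-th iterate is $V_{\theta^N}$ with $\theta^N_{N-j+1}=(1-\alpha_j)P_{j,N}$ for $1\le j\le N$. The identity

$$(1-\alpha_j)-\alpha_j(1-\alpha_{j-1})=(1-\alpha_j)^2+\alpha_j(\alpha_{j-1}-\alpha_j)$$

yields

$$\tau(\theta^N)\le1-\alpha_N+P_{1,N}+\sum_{j=2}^N\theta^N_{N-j+1}(1-\alpha_j)+\sum_{j=2}^NP_{j,N}|\alpha_j-\alpha_{j-1}|.$$

We have $P_{j,N}\to0$ for each fixed $j$. Hence the first sum tends to zero, as a weighted average of a null sequence whose weights vanish at each fixed index. The remaining terms also tend to zero. ∎

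The conditions in (c) are of the kind introduced in [3]. They allow, for instance, $\alpha_N=1-N^{-c}$ with $0<c\le1$.

Define the occupation measure $\nu_{\theta,\omega}:=\sum_{n\ge1}\theta_n\delta_{\sigma^n\omega}$. Summation by parts gives

$$\Big|\int(g\circ\sigma-g)\,d\nu_{\theta,\omega}\Big|\le\tau(\theta)\|g\|_\infty\tag{3}$$

for all bounded $g$. Thus, along a patient sequence, all limit points of occupation measures are stationary. This yields an approximate dynamic programming inequality.

**Lemma 13.** *There are numbers $\eta(\theta)\ge0$, tending to zero along every patient sequence, such that for all $\omega\in\Omega$ and $m\ge0$,*

$$J_\theta(\omega)\le S_m(\omega)+J_\theta(\sigma^m\omega)+m\eta(\theta),\tag{4}$$

$$V_\theta(x_0)\le S_m(\omega)+V_\theta(x_m)+m\eta(\theta).\tag{5}$$

*Proof.* Averaging $S_n(\omega)=\bar\ell_0+S_n(\sigma\omega)-\bar\ell_n$ with the weights $\theta_n$ gives

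$$J_\theta(\omega)=\bar\ell_0+J_\theta(\sigma\omega)-\int\bar\ell\,d\nu_{\theta,\omega}.\tag{6}$$

Set $\eta(\theta):=\max\{0,-\inf_\omega\int\bar\ell\,d\nu_{\theta,\omega}\}$. Iterating (6) proves (4), and optimizing the trajectory from time $m$ onward proves (5). If $\eta$ did not tend to zero along a patient sequence, a limit point of occupation measures would be a stationary measure with $\int\bar\ell\,d\mu<0$. This contradicts the definition of $\ell^\star$. ∎

From now on, $(\theta^N)$ is a patient sequence, $V_N:=V_{\theta^N}$ and $\eta_N:=\eta(\theta^N)$. We first obtain a lower bound, following the idea of [6, Lemma 3.3].

**Lemma 14.** *Every $w\in\mathcal W$ satisfies $\liminf_N\inf_{x\in\mathbb X}(V_N(x)-w(x))\ge0$. In particular, $\liminf_NV_N\ge V^\star$ pointwise.*

*Proof.* Otherwise there are $\varepsilon>0$ and, along a subsequence, trajectories $\omega^N$ with $J_{\theta^N}(\omega^N)\le w(x_0^N)-\varepsilon$. By Lemma 25 in the Appendix, we may assume that $\nu_N:=\nu_{\theta^N,\omega^N}$ converges to some $\mu\in\mathcal P^\star$. Since $S_n\ge w(x_0)-w(x_n)$ along every trajectory,

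$$\varepsilon\le\sum_n\theta_n^Nw(x^N_n)\le\int w^\sharp d\nu_N.$$

The portmanteau inequality gives $\varepsilon\le\int w^\sharp d\mu\le0$, a contradiction. ∎

**Theorem 15 (Convergence criterion).** *Let Assumption 1 hold and let $(\theta^N)$ be patient. If $(V_N)$ is tame near $\mathcal M$, then:*

*(i) the system is dissipative with a bounded storage function;*

*(ii) $V^\star$ is bounded below, lower semicontinuous, and solves (2);*

*(iii) $V_N\to V^\star$ pointwise, and uniformly on every sublevel set of $V^\star$.*

*Furthermore, $(V_N)$ converges uniformly on $\mathbb X$ if and only if it is uniformly bounded above and tame near $\mathcal M$.*

*Proof. Step 1: Dissipativity.* Take the sets $O_i$ for $\varepsilon=1$. If $x_0$ and $x_m$ lie in the same $O_i$, then (5) gives $S_m\ge-\operatorname{osc}_{O_i}V_N-m\eta_N$. Letting $N\to\infty$ yields $S_m\ge-1$. Lemma 24 in the Appendix now provides a constant $C$ with $S_n\ge-C$ for all $n$ and all trajectories, and a Borel subsolution $w_0$ with $-C\le w_0\le0$. In particular, (i) holds and $V_N\ge-C$.

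*Step 2: Pointwise convergence.* For each $\varepsilon=1/j$, $j\in\mathbb N$, fix nonempty sets as in Definition 8 and select one point from each. Fix $x\in\mathbb X$. A diagonal argument gives a subsequence along which $V_N(x)$ tends to its upper limit and $V_N(z)$ converges in $[-C,\infty]$ at every selected point $z$. Let $w$ be the pointwise upper limit of $V_N$ along this subsequence. By (5), $w$ is a subsolution. Hence $w_R:=\min\{w,w_0+R\}$ is a bounded subsolution for every $R\ge0$.

We claim that $w_R\in\mathcal W$. Fix $\varepsilon=1/j$ and one of its sets $O_i$, with selected point $z$.

- If $w(z)<\infty$, then $w\le w(z)+\varepsilon$ on $O_i$. Moreover, $V_N\ge w(z)-3\varepsilon$ on $O_i$ for large $N$ in the subsequence.
- If $w(z)=\infty$, then $V_N\ge R\geq w_R$ on $O_i$ for large $N$ in the subsequence.

As there are finitely many sets, a single $N$ satisfies $w_R\le V_N+4\varepsilon$ on $O:=\bigcup_iO_i$. Therefore,

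$$w_R(x_0)\le J_{\theta^N}(\omega)+4\varepsilon\quad\text{on the open set }\{\omega:x_0\in O\}.$$

The right-hand side is continuous, so it also bounds $w_R^\sharp$ on this set. The set has full measure under every $\mu\in\mathcal P^\star$, and $\int J_{\theta^N}d\mu=0$. Thus $\int w_R^\sharp d\mu\le4\varepsilon$, and $j\to\infty$ proves the claim.

It follows that $w=\sup_Rw_R\le V^\star$. Together with Lemma 14,

$$\limsup_NV_N(x)=w(x)\le V^\star(x)\le\liminf_NV_N(x).$$

Since $x$ was arbitrary, $V_N\to V^\star$ pointwise. Consequently $w=V^\star$, so $V^\star\ge-C$ is a subsolution. Applying Lemma 14 to $w_{R+C}\ge\min\{V^\star,R\}$ gives

$$\liminf_N\inf_{x\in\mathbb X}\big(V_N(x)-\min\{V^\star(x),R\}\big)\ge0\quad\text{for all }R\ge0.\tag{7}$$

*Step 3: Equation (2) with an infimum.* The inequality "$\le$" is the subsolution property. For "$\ge$", we may assume $V^\star(x)<\infty$. Let $\omega^N$ attain $V_N(x)$. By Lemma 25, the integral in (6) tends to zero along $\omega^N$, so

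$$V_N(x)\ge\bar\ell(x,u_0^N)+V_N(x_1^N)-o(1).$$

Choose $R>|V^\star(x)|+\|\bar\ell\|_\infty$. Then (7) yields

$$V^\star(x)\ge\bar\ell(x,u_0^N)+\min\{V^\star(x_1^N),R\}-o(1).$$

For large $N$ the minimum cannot equal $R$, which proves "$\ge$".

*Step 4: Uniform convergence.* Let $Y:=\{V^\star\le R\}$ with $R\ge0$. In view of (7), only an upper bound is needed. Fix $\varepsilon>0$ and corresponding sets $O_i$ with union $O$. If $V^\star$ is finite at some point of $O_i$, it is finite on $O_i$ with oscillation at most $\varepsilon$. Comparing with that point gives

$$\limsup_N\sup_{O_i}(V_N-V^\star)\le2\varepsilon.\tag{8}$$

Let $x\in Y$. Applying Step 3 repeatedly, with errors $\varepsilon2^{-k-1}$, gives $\omega\in\Omega(x)$ such that

$$S_m(\omega)+V^\star(x_m)\le V^\star(x)+\varepsilon\quad\text{for all }m.$$

In particular, $V^\star(x_m)<\infty$ and $S_m\le R+\varepsilon+C$. By Lemma 23, the trajectory enters $O$ at a time $m\le m_0$, where $m_0$ does not depend on $x\in Y$. For this $m$, (5) gives

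$$V_N(x)-V^\star(x)\le\varepsilon+V_N(x_m)-V^\star(x_m)+m_0\eta_N.$$

By (8), $\limsup_N\sup_Y(V_N-V^\star)\le3\varepsilon$. This proves (iii).

*Step 5: Remaining claims.* Let $x^j\to x$ with $V^\star(x^j)\le R$, and let $\varepsilon>0$. By Step 4, for all large $N$ we have $V_N(x^j)\le R+\varepsilon$ for every $j$. Lower semicontinuity of $V_N$ gives $V_N(x)\le R+\varepsilon$, and hence $V^\star(x)\le R$. So $V^\star$ is lower semicontinuous, and the minimum in (2) is attained.

If $(V_N)$ is tame and uniformly bounded above, then $\mathbb X$ is a sublevel set of $V^\star$, and the convergence is uniform. Conversely, let $V_N\to V$ uniformly. Each $V_N$ is bounded, so $V$ is bounded and $(V_N)$ is uniformly bounded. The finitely many nonempty sets $V^{-1}([i\varepsilon,(i+1)\varepsilon))$, $i\in\mathbb Z$, show that $(V_N)$ is tame. ∎

We can now treat all patient discounts at once.

**Theorem 16 (Value of convergence).** *Let Assumption 1 and at least one of Assumptions 4 and 5 hold. Then all statements of Theorem 7 are true. Moreover, $V_{\theta^N}\to V^\star$ pointwise for every patient sequence. Under Assumption 4, this convergence has the uniformity stated in Theorem 7(ii).*

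### A. Proof of Theorem 16

Let $W(x)$ denote the last expression in (1). Once pointwise convergence is known, $J_N^{\rm ces}(\omega)\ge V_N^{\rm ces}(x)$ gives

$$V^\star(x)\le\inf_{\omega\in\Omega(x)}\liminf_NJ_N^{\rm ces}(\omega)\le W(x).$$

So (1) reduces to convergence and the inequality $W\le V^\star$. Statement (i) of Theorem 7 follows from (1), because the lower and upper limits of Cesàro means lie between those of the underlying sequence.

*Proof under Assumption 4.* Take $O,M,\omega,\omega',m$ as in that assumption. By (4),

$$J_\theta(\omega')\le\sum_n\theta_nS_{n+m}(\omega')+m\eta(\theta)\le J_\theta(\omega)+\varepsilon+M\eta(\theta).\tag{9}$$

Hence $\operatorname{osc}_OV_N\le\varepsilon+M\eta_N$. Finitely many such neighborhoods cover $\mathcal M$, so $(V_N)$ is tame and Theorem 15 applies. Let $C$ and $w_0$ be as in its proof.

We next show $W\le V^\star$. We have $W\ge-C$, and $W$ is a subsolution by (4). By (9),

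$$W(x)\le W(y)+\varepsilon\quad\text{for all }x,y\in O.\tag{10}$$

Let $\mu\in\mathcal P^\star$. The function $\bar\ell+w_0\circ\sigma-w_0$ on $\Omega$ is nonnegative and has $\mu$-integral zero. Therefore, $\mu$-almost surely, $S_n=w_0(x_0)-w_0(x_n)$ for all $n$. By Birkhoff's theorem, $J_N^{\rm ces}$ converges almost surely to a bounded function $h$ with $\int h\,d\mu=0$. Thus $W(x_0)\le h(\omega)$ almost surely.

By Definition 2, $W$ is then finite somewhere in every neighborhood of every $z\in\mathcal M$. With (10), it is finite and continuous at $z$. Moreover, $\int W\,d\mu\le\int h\,d\mu=0$.

The function $W_R:=\min\{W,w_0+R\}$ is a bounded subsolution. Continuity of $W$ at the points of $\mathcal M$ gives $W_R^\sharp(\omega)\le W(x_0)$ whenever $x_0\in\mathcal M$. Hence $W_R\in\mathcal W$, and $R\to\infty$ yields $W\le V^\star$. So $V^\star=W$, and $V^\star$ is finite and continuous at every point of $\mathcal M$.

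By compactness, $V^\star$ is bounded on a neighborhood $O'$ of $\mathcal M$. If a trajectory from $x$ enters $O'$ at time $m$, then

$$V^\star(x)\le m\|\bar\ell\|_\infty+\sup_{O'}V^\star<\infty.\tag{11}$$

If $\ell^\star(x)=\ell^\star$, such a trajectory exists by Lemma 23. Conversely, if $V^\star(x)<\infty$, then (2) gives a trajectory with $S_m\le V^\star(x)+C$ for all $m$, so $\ell^\star(x)=\ell^\star$. Finally, if $m$ in (11) can be bounded independently of $x$, then $\mathbb X$ is a sublevel set of $V^\star$. ∎

*Proof under Assumption 5.* Set

$$\tilde S_n:=\sum_{k=0}^{n-1}\tilde\ell(x_k,u_k)=S_n+\lambda(x_0)-\lambda(x_n),\qquad\tilde V_K(x):=\min_{\omega\in\Omega(x)}\tilde S_K(\omega).$$

For every real $a$, the compact sets $\{\omega\in\Omega(x):\tilde S_K\le a\}$ decrease with $K$. Hence $\tilde V_K$ increases to $\tilde V_\infty$, and the minimum defining $\tilde V_\infty$ is attained.

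Since $\tilde V_K(x)\le\tilde V_{K+1}(x)\le\tilde\ell(x,u)+\tilde V_K(f(x,u))$, the function $\tilde V_K-\lambda+\lambda^\star$ is a bounded subsolution. On $\Omega$ it is dominated by the continuous function $\tilde S_K-\lambda+\lambda^\star$, whose integral is zero for all $\mu\in\mathcal P^\star$. It therefore belongs to $\mathcal W$, and Lemma 14 gives

$$\tilde V_\infty-\lambda+\lambda^\star\le V^\star\le\liminf_NV_N.$$

This settles the case $\tilde V_\infty(x)=\infty$. Otherwise, let $\omega$ attain $\tilde V_\infty(x)$. Then

$$V_N(x)\le J_{\theta^N}(\omega)\le\tilde V_\infty(x)-\lambda(x)+\int\lambda\,d\nu_{\theta^N,\omega}.$$

The right-hand side is bounded. By Lemma 25, all limit points of $\nu_{\theta^N,\omega}$ are optimal, so the integral tends to $\lambda^\star$. This proves convergence and Theorem 7(iii). For the Cesàro weights, the same estimate gives $W(x)\le V^\star(x)$. ∎

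## V. Periodic, Controllable and Linear Settings

In this section, we verify our assumptions in three settings. Two others need no work. If $\mathbb X$ is finite, Assumption 4 holds with $O=\{z\}$ and $M=0$. If $\mathbb X=\mathbb U$ and $f(x,u)=u$, as in [6], it holds with $M=0$ by uniform continuity of $\ell$.

We begin with the setting of [1].

**Proposition 17 (Periodic operation).** *Let $\Pi$ be a feasible periodic orbit of state-input pairs, with state set $\Pi_{\mathbb X}$ and average cost $\ell_\Pi$. Suppose that a continuous $\lambda$ and some $\rho_0\in\mathcal K_\infty$ satisfy*

$$\ell(x,u)-\ell_\Pi+\lambda(x)-\lambda(f(x,u))\ge\rho_0(\operatorname{dist}((x,u),\Pi))$$

*for all feasible pairs. Then $\ell^\star=\ell_\Pi$ and $\mathcal M=\Pi_{\mathbb X}$. Moreover:*

*(a) If $\Pi$ is minimal, i.e., no state is repeated within a period, then Assumption 5 holds.*

*(b) Suppose there are $\kappa>0$, $M'\in\mathbb N$ and $\rho\in\mathcal K_\infty$ such that any two states within distance $\delta\le\kappa$ of a point of $\Pi_{\mathbb X}$ are joined by a feasible $M'$-step trajectory whose pairs stay within $\rho(\delta)$ of $\Pi$. Then Assumption 4 holds.*

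*Proof.* Integrate the inequality against a stationary measure. This shows that its average cost is at least $\ell_\Pi$, and that equality forces it to be carried by trajectories in $\Pi$. The uniform distribution on the shifts of the orbit attains $\ell_\Pi$, which proves the first claim.

For a minimal orbit, these shifts are the only trajectories in $\Pi$. The optimal measure is then unique, which gives (a).

For (b), note that $\tilde\ell$ vanishes on $\Pi$, since it is nonnegative and sums to zero over a period. The trajectory joining $x$ to $y$ costs $S_{M'}=\tilde S_{M'}+\lambda(y)-\lambda(x)$. By continuity, this tends to zero as $\delta\to0$, uniformly in $x$ and $y$. ∎

Next, local controllability along optimal trajectories implies Assumption 4, with no dissipativity hypothesis. The recurrence argument is an elementary version of Atkinson's theorem [10].

**Proposition 18 (Local controllability).** *Suppose there are $\kappa>0$, $M'\in\mathbb N$ and $\rho\in\mathcal K_\infty$ with the following property. For every trajectory $(z_k,v_k)_{k\ge0}$ in the support of an optimal measure, and all $x,y\in\mathbb X$ with*

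$$\delta:=\max\{\|x-z_0\|,\|y-z_{M'}\|\}\le\kappa,$$

*some feasible trajectory from $x$ satisfies $x_{M'}=y$ and $\|(x_k,u_k)-(z_k,v_k)\|\le\rho(\delta)$ for all $k<M'$. Then Assumption 4 holds.*

*Proof.* Fix $z\in\mathcal M$ and $\varepsilon>0$. Choose $\delta\in(0,\kappa]$ so that perturbations of size at most $\rho(\delta)$ change $\ell$ by at most $\varepsilon/(4M')$. Let $O$ be the open ball in $\mathbb X$ of radius $\delta/2$ around $z$, and choose $\mu\in\mathcal P^\star$ with $\mu(O)>0$.

By Birkhoff's theorem, $S_n/n$ converges almost surely. The limit is nonnegative and has mean zero, so it is zero. Also, with positive probability, the visits to $O$ have positive frequency. Take a trajectory in the support of $\mu$ with both properties, and let $t_0<t_1<\cdots$ be the times of every $2M'$-th visit.

The ratios $t_j/j$ are bounded, so $(S_{t_j}-S_{t_0})/j\to0$. Hence $S_{t_{j+1}}-S_{t_j}\le\varepsilon/2$ for some $j$. The corresponding segment begins and ends in $O$ and has length $M\ge2M'$.

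The support of $\mu$ is mapped into itself by $\sigma$. For any $x,y\in O$, we can therefore modify the first and the last $M'$ steps of the segment so that it leads from $x$ to $y$. Its cost is then at most $\varepsilon$. ∎

Optimal trajectories often lie on the boundary of the constraints, where exact controllability may fail. For linear systems, a discrete analogue of Soner's inward pointing condition [11] handles this case. It can be checked without knowing the optimal behavior.

**Theorem 19 (Constrained linear systems).** *Let $f(x,u)=Ax+Bu$, let $\mathbb X$ and $\mathbb U$ be nonempty, compact and convex, and let $\ell$ be Hölder continuous. Suppose that for every $x\in\mathbb X$ some $u\in\mathbb U$ satisfies $Ax+Bu\in\operatorname{int}\mathbb X$. Then Assumption 4 holds and $V^\star$ is finite and Hölder continuous. For every patient sequence, and in particular for the CVI, the values converge to $V^\star$ uniformly on $\mathbb X$.*

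*Proof.* By compactness, there are $r>0$ and inputs $u^\circ(x)\in\mathbb U$ such that $\mathbb X$ contains the closed ball of radius $r$ around $Ax+Bu^\circ(x)$ for every $x\in\mathbb X$. Let $d:=\operatorname{diam}\mathbb X$ and $q:=d/(d+r)<1$.

Let $\omega=(y_k,v_k)_k\in\Omega(y)$ and $x\in\mathbb X\setminus\{y\}$. Set

$$t:=\min\{1,(1+\|A\|)\|x-y\|/r\},\qquad t_k:=q^{k-1}t.$$

We construct $\omega'=(x_k,u_k)_k\in\Omega(x)$ such that

$$x_k=(1-t_k)y_k+t_k\xi_k\quad\text{with }\xi_k\in\mathbb X,\quad k\ge1.\tag{12}$$

The input $u_0:=(1-t)v_0+tu^\circ(x)$ gives (12) for $k=1$ with

$$\xi_1=Ax+Bu^\circ(x)+\tfrac{1-t}{t}A(x-y).$$

The last term has norm at most $r$, so $\xi_1\in\mathbb X$.

Given (12), let $u_k:=(1-t_k)v_k+t_ku^\circ(\xi_k)$ and $\psi:=A\xi_k+Bu^\circ(\xi_k)$. Then

$$x_{k+1}=(1-t_k)y_{k+1}+t_k\psi=(1-t_{k+1})y_{k+1}+t_{k+1}\xi_{k+1},$$

where $\xi_{k+1}:=\psi+\frac{1-q}{q}(\psi-y_{k+1})$. Since $\frac{1-q}{q}d=r$, we have $\xi_{k+1}\in\mathbb X$.

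By convexity, $\omega'$ is feasible. By construction, $\|(x_k,u_k)-(y_k,v_k)\|\le cq^k\|x-y\|$, where $c$ depends only on the system. If $\chi$ is the Hölder exponent of $\ell$, summing a geometric series gives a constant $c'$ with

$$|S_n(\omega')-S_n(\omega)|\le c'\|x-y\|^\chi\quad\text{for all }n.$$

Thus Assumption 4 holds with $M=0$, and $|V_\theta(x)-V_\theta(y)|\le c'\|x-y\|^\chi$ for every $\theta$. As $V^\star$ is finite on $\mathcal M$, it is bounded and Hölder continuous on $\mathbb X$. Theorem 16 completes the proof. ∎

## VI. Examples

**Example 20 (Quasi-periodic operation).** Theorem 19 applies to Example 3, so the CVI converges uniformly. Assumption 5 also holds, with $\lambda=\operatorname{Re}$ and $\lambda^\star=0$, because the unique optimal measure is uniform on the circle.

A finite rotated cost forces $|x_k|\to1$. Since $|x_{k+1}-\zeta x_k|\ge|x_{k+1}|-|x_k|$, these terms sum to at least $1-|x|$. The first stage contributes a further $1-|x|$. Moving at once to a point of the circle nearest to $\zeta x$, and then rotating, attains this bound. Hence

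$$V^\star(x)=2(1-|x|)-\operatorname{Re}x.$$

**Example 21 (Chaotic operation).** Let $\mathbb X=\mathbb U=[0,1]$ and $T(x)=1-|2x-1|$. For $f(x,u)=u$ and $\ell(x,u)=|u-T(x)|+u-x$, every orbit of $T$ has average cost $\ell^\star=0$. Theorem 19 gives uniform convergence. The limit is $V^\star(x)=-x$. Indeed, $S_n\ge-x$, and the preimages of the fixed point $0$ are dense, so an arbitrarily small correction leads there.

Now remove the control by taking $f(x,u)=T(x)$ and $\ell(x,u)=T(x)-x$. The system is dissipative with the continuous storage function $\lambda(x)=x$, and

$$V_N^{\rm ces}(x)=\frac1N\sum_{n=1}^NT^n(x)-x.$$

Both halves of $[0,1]$ are mapped onto $[0,1]$, so some orbit stays alternately in the left and right half for blocks of any prescribed lengths. During all but boundedly many steps of a block, it is close to the fixed point $0$ or $2/3$, respectively. If the lengths grow fast enough, the averages accumulate at both values, and the CVI diverges. Hence the condition on the storage mean cannot simply be removed from Assumption 5.

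**Example 22 (Role of patience).** Let $\mathbb X=\{-1,0,1\}$ and $\mathbb U=\{0,1\}$, with $f(0,u)=-u$, $f(-1,u)=1$, $f(1,u)=0$ and $\ell(x,u)=f(x,u)-x$. From $x=0$, the achievable costs are

$$J_\theta=-\sum_{n\in E}(\theta_n-\theta_{n+1}),$$

where $E$ is any set of positive integers with gaps of at least three. The total decrease of $(\theta_n)$ is $\tau(\theta)/2$, and one residue class modulo three carries at least a third of it. Thus $-\tau(\theta)/2\le V_\theta(0)\le-\tau(\theta)/6$. So $V^\star(0)=0$, and $V_{\theta^N}(0)\to V^\star(0)$ only for patient sequences.

## VII. Conclusion

For continuous problems with compact, control invariant constraints, we showed that the CVI converges under local cost controllability at the optimal set, whatever the optimal operating behavior. It also converges without controllability if a continuous storage function has a unique optimal mean. In both cases the limit, which may be infinite, is the optimal infinite-horizon Cesàro cost and is shared by all patient discounts. We also characterized uniform convergence.

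Several questions remain open. Which regularity of the problem yields a rate of convergence for non-periodic operation? Can pointwise convergence be characterized? Does the criterion extend to stochastic systems?

## Appendix

**Lemma 23.** *For every neighborhood $O$ of $\mathcal M$ there are $L\in\mathbb N$ and $D\ge0$ such that $S_n(\omega)\ge n/L-D$ whenever $x_0,\dots,x_{n-1}\notin O$.*

*Proof.* We claim that there is an $L$ such that $S_L\ge1$ whenever $x_0,\dots,x_{L-1}\notin O$. Otherwise, choose a counterexample $\omega^L$ for each $L$. The measures $\frac1L\sum_{k=0}^{L-1}\delta_{\sigma^k\omega^L}$ have a stationary limit point $\mu$ with $\int\bar\ell\,d\mu\le0$, so $\mu\in\mathcal P^\star$. As $O$ is open, $\mu(O)=0$. This contradicts $\mu(\mathcal M)=1$.

Splitting a trajectory into blocks of length $L$ now proves the lemma with $D=1+L\|\bar\ell\|_\infty$. ∎

The next lemma uses the available storage of Willems [12]. Related converse results, which derive dissipativity from controllability, are surveyed in [13].

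**Lemma 24.** *Let the union of $O_1,\dots,O_s$ be a neighborhood $O$ of $\mathcal M$. Suppose that $S_m(\omega)\ge-1$ whenever $x_0$ and $x_m$ lie in the same $O_i$. Then there is a constant $C$ with $S_n(\omega)\ge-C$ for all $n$ and $\omega$. Moreover,*

$$w_0(x):=\inf_{n\ge0}\min_{\omega\in\Omega(x)}S_n(\omega)$$

*is a Borel subsolution with values in $[-C,0]$.*

*Proof.* Decompose a trajectory on $\{0,\dots,n\}$ as follows.

1. Follow it until it first enters $O$, say in $O_i$, or until time $n$ if it does not. This costs at least $-D$ by Lemma 23.
2. Follow it to its last visit to $O_i$ up to time $n$. This costs at least $-1$.
3. If time remains, take one more step and repeat.

No index $i$ occurs twice. Hence $C:=(s+1)D+s(1+\|\bar\ell\|_\infty)$ has the required property, and $-C\le w_0\le0$.

Prepending a feasible pair to a trajectory shows that $w_0$ is a subsolution. It is Borel as a countable infimum of lower semicontinuous functions. ∎

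**Lemma 25.** *Suppose that a bounded subsolution $w$ exists. Let $(\theta^N)$ be patient and let $\sup_NJ_{\theta^N}(\omega^N)<\infty$. Then $\int\bar\ell\,d\nu_{\theta^N,\omega^N}\to0$, and every limit point of $\nu_{\theta^N,\omega^N}$ belongs to $\mathcal P^\star$.*

*Proof.* We suppress the index $N$ and write $\tau=\tau(\theta)$. The numbers $r_k:=\bar\ell_k+w(x_{k+1})-w(x_k)$ lie in $[0,R]$ with $R:=\|\bar\ell\|_\infty+2\|w\|_\infty$. By telescoping,

$$\sum_kb_kr_k\le J_\theta(\omega)+2\|w\|_\infty\le H$$

for a constant $H$ independent of $N$.

Fix $\varepsilon\in(0,1)$ and let $n_0$ be the first index with $b_{n_0}<\varepsilon$. For $n<n_0$ we have $\theta_n\le\tau\le\tau b_n/\varepsilon$. Also, $\sum_{n\ge n_0}\theta_n=\theta_{n_0}+b_{n_0}\le\tau+\varepsilon$. Therefore,

$$0\le\sum_n\theta_nr_n\le\frac{\tau H}{\varepsilon}+R(\tau+\varepsilon).$$

Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $\sum_n\theta_nr_n\to0$. By (3), this sum differs from $\int\bar\ell\,d\nu_{\theta,\omega}$ by at most $\tau\|w\|_\infty$, which proves the first claim. Every limit point is stationary by (3) and integrates $\bar\ell$ to zero, so it is optimal. ∎
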